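# Entropy-Guided Control Improvisation without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic reactive control improvisation (ERCI) asks for a controller that satisfies a hard constraint, satisfies a soft constraint with a given probability, and attains a given causal entropy against every environment. The existing theory unrolls the game and therefore needs a time bound. We remove this bound for finite turn-based stochastic games with perfect information, one ω-regular hard constraint, one ω-regular soft constraint, and expected total causal entropy. Let $n$ be the number of states after taking the product with the specification automata. We prove that the Pareto front consists of at most $2^{O(n^3)}$ analytic arcs and points, whatever the transition probabilities, and that it can have $2^{\Omega(n)}$ corners. Every realizable instance, even one exactly on the front, has a finite-state improviser. For rational inputs, realizability is decidable if Schanuel's conjecture holds. The method also shows, unconditionally, that achievability in stopping games with two expected total rewards is in EXPSPACE.

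## I. Introduction

Control improvisation [2], [3] makes unpredictability part of a specification. Vazquez-Chanlatte, Junges, Fremont and Seshia [1] extended it to stochastic games by measuring unpredictability with causal entropy. Their ERCI framework studies the Pareto front between the guaranteed probability of a soft constraint and the guaranteed entropy. It explores this front through a parameter called rationality, which the controller revises in response to the environment.

That framework fixes a horizon and unrolls the game. Many missions have no deadline: they end when a task is done, when a battery fails, or when the environment ends them. Their games have cycles, and a revision of the rationality can then force another on the next round, indefinitely. It is not clear that the front has a finite description, or that a finite-state controller can attain it. With several probabilistic objectives, infinite memory can indeed be necessary [5].

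For two *linear* objectives in stopping games, Brenguier and Forejt [6] proved that the front has finitely many vertices. Their argument is by contradiction, and their algorithm tries larger and larger numbers of vertices. An entropy front has a continuum of extreme points as soon as the controller chooses between success and failure, so it needs a different argument.

**Contributions.** We treat finite turn-based games with perfect information, one ω-regular constraint of each kind, and expected total causal entropy. We do not assume that the game stops.

1. The front is assembled from at most $2^{O(n^3)}$ pieces, each given by the smooth Bellman equations of one Markov decision process (Theorem 1). The bound does not depend on the transition probabilities, and exponential growth is unavoidable (Proposition 6).
2. Every realizable instance has a finite-state improviser that meets the thresholds exactly (Theorem 2).
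3. For rational transition probabilities, one can compute a formula of the real exponential field that defines the realizable thresholds. Under Schanuel's conjecture, realizability of rational thresholds is therefore decidable (Theorem 3).
4. In the setting of [6], the front has at most $2^{O(n^2\log n)}$ vertices, and achievability is in EXPSPACE (Theorem 4).

The main tool is a maximum principle. We compare the true front with the one predicted by an ordinary zero-sum game. The largest discrepancy always occurs at an environment state whose front has a corner. Ordering the states by curvature limits how often this state can change.

**Overview.** Sec. II gives an example and Sec. III states the problem. Sec. IV describes its geometry. Sec. V treats the Markov decision processes (MDPs) that serve as building blocks, and Sec. VI states the results for stochastic games (SGs). Sec. VII discusses related work. All proofs are in Sec. IX.

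## II. Motivating Example

A test drone in state $s$ either starts its approach, moving to $e$, or circles once more. If it circles, its battery fails with probability $1/2$, and otherwise it returns to $s$. The soft constraint is that a package is delivered.

In state $e$, a second drone, which we do not control, selects lane $a$ or lane $b$. In either lane, with probability $1/2$ the test drone reaches a state $u$, where it chooses whether to deliver. With the remaining probability:

- in lane $a$, the package is delivered without any further choice;
- in lane $b$, the way is blocked, and the test drone picks one of two routes home.

Suppose the test drone delivers with probability $q$ in $u$, and write $H(q)$ for the entropy of this choice. Then lane $a$ yields the pair of success probability and entropy $\big(\frac{1+q}{2},\frac{H(q)}{2}\big)$, and lane $b$ yields $\big(\frac q2,\frac{H(q)+\log 2}{2}\big)$.

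The best pair that can be guaranteed from $e$ is thus the single corner $\big(\frac12,\frac{\log2}{2}\big)$. It requires $q=1/2$ after lane $a$ and $q=1$ after lane $b$, so the controller needs memory.

Once this corner is known, we can replace $e$ by a terminal state that pays it. What remains is an MDP with one loop, whose front is one analytic arc. We will show that every game decomposes in this way, even when its corners depend on each other through cycles.

## III. Problem Statement

### A. Stochastic Games

A *stochastic game* has a finite set $Q$ of states and an initial state $\iota$. Each state $s$ has a nonempty set of successors and belongs to ego, to env, or to chance. A chance state moves to each successor $t$ with a fixed probability $P(s,t)>0$.

We regard an ego-state with only one successor as a chance state, and a terminal state as a chance state with a self-loop. The games of [1] take this form after inserting a chance state for each state-action pair.

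### B. Paths and Path Properties

A *policy* for a player maps each finite path ending in a state of that player to a distribution over successors. A pair $\sigma=\langle\sigma_{\rm ego},\sigma_{\rm env}\rangle$ induces a distribution over infinite paths $s_0s_1\cdots$. A policy is *finite-state* if its distribution depends only on the state of a deterministic finite automaton that reads the path.

The hard constraint $\psi$ and the soft constraint $\varphi$ are ω-regular sets of paths. These include the bounded properties of [1] and all properties in linear temporal logic.

### C. Control Improvisation

Let $H(a)=-\sum_t a_t\log a_t$ for a distribution $a$. The *total causal entropy* is

$$
H(\sigma)=\mathbb E\Big[\sum_{i:\ s_i\text{ is an ego-state}}H\big(\sigma_{\rm ego}(s_0\cdots s_i)\big)\Big]\in[0,\infty].
$$

Against deterministic env-policies, which suffice for the worst case, this is the limit of the causal entropy of [1] as the horizon grows.

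> **The Unbounded ERCI Problem.** The input is a game, constraints $\psi,\varphi$, and thresholds $\mathbf p,\mathbf h$. An *improviser* is an ego-policy that ensures, against every env-policy,
> $$\Pr(\psi\mid\sigma)=1,\qquad \Pr(\varphi\mid\sigma)\ge\mathbf p,\qquad H(\sigma)\ge\mathbf h .$$
> Decide whether the instance is *realizable*, that is, whether an improviser exists.

## IV. Unbounded ERCI as Multi-Objective Optimization

### A. Preprocessing

Take the product of the game with deterministic parity automata for $\psi$ and $\varphi$. Both constraints are then independent of finite prefixes.

Next, delete the states from which ego cannot ensure $\psi$ with probability one. These can be computed [10], and no improviser enters them. We assume that $\iota$ survives, and write $n$ for the number of remaining states. An ego-policy is *admissible* if it ensures $\psi$ with probability one.

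### B. Geometric Perspective

Let $\mathbb S_s$ be the set of all $(p,h)\in\mathbb R^2$ such that some admissible policy from $s$ guarantees *performance* $\Pr(\varphi)\ge p$ and entropy at least $h$. The instance is realizable exactly when $(\mathbf p,\mathbf h)\in\mathbb S_\iota$.

We order points coordinatewise by $\preceq$. The *Pareto front* of $s$ is the set of maximal points of the closure of $\mathbb S_s$. Let $p_s^*$ and $h_s^*$ be the suprema of the two coordinates on $\mathbb S_s$, and put

$$L_s=\{(p,h):p\le p_s^*,\ h\le0\}.$$

For a family $X=(X_s)_{s\in Q}$ of subsets of $\mathbb R^2$, define

$$
\Phi(X)_s=\begin{cases}
\bigcup_a\big(\sum_t a_tX_t+(0,H(a))\big)&\text{at ego-states},\\
\sum_tP(s,t)X_t&\text{at chance states},\\
\bigcap_tX_t&\text{at env-states}.
\end{cases}
$$

Here $t$ ranges over the successors of $s$, and $a$ over distributions on them. Apart from the entropy term, this is the operator of [5].

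**Proposition 1.**

(a) Each $\mathbb S_s$ is convex and downward closed, and $\mathbb S=\Phi(\mathbb S)$.

(b) The points of $L_s$ are guaranteed by an admissible finite-state policy. If the transition probabilities are rational, $p_s^*$ is rational and computable.

A *decomposition* of a point of $\mathbb S_s$ is a choice of successor points, and of $a$ at an ego-state, that witnesses its membership in $\Phi(\mathbb S)_s$.

If $h_s^*=\infty$, convexity shows that the interior of $\mathbb S_s$ is the half-plane $p<p_s^*$. The trade-off therefore takes place on the *bounded* states

$$Q_b=\{s:h_s^*<\infty\}.$$

All successors of a bounded ego- or chance state are bounded. A bounded env-state has at least one bounded successor. We also put $F_0=\{s:h_s^*=0\}$. For $s\in F_0$ we have $\mathbb S_s=L_s$.

### C. Rationality

For $s\in Q_b$ and a *rationality* $\lambda>0$, define the convex function

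$$V_s(\lambda)=\sup\{h+\lambda p:(p,h)\in\mathbb S_s\}.$$

The smooth Bellman operator on $w\in\mathbb R^{Q_b}$ is

$$
(Bw)_s=\begin{cases}
\log\sum_te^{w_t}&\text{at ego-states},\\
\sum_tP(s,t)w_t&\text{at chance states},\\
\min_{t}w_t&\text{at env-states},
\end{cases}
$$

where $t$ ranges over bounded successors. It is monotone and commutes with adding a constant. Proposition 1(a) gives $h^*=Bh^*$ on $Q_b$.

**Proposition 2.** Let $s\in Q_b$ and $\lambda>0$.

(a) $V_s(\lambda)\le(BV(\lambda))_s$, with equality at ego- and chance states.

(b) If the inequality is strict, then $V_s$ is affine near $\lambda$.

(c) $V_s$ is differentiable at $\lambda$.

Apart from at most two endpoints, the front of $s$ is therefore the curve

$$\lambda\mapsto\big(V_s'(\lambda),\ V_s(\lambda)-\lambda V_s'(\lambda)\big).\tag{1}$$

We call $(p,h)$ a *corner* of $s$ if $V_s(\lambda)=h+\lambda p$ on an interval of positive length. In Sec. II, $V_e(\lambda)=(\lambda+\log2)/2$, and the inequality in (a) is strict at $e$ for every $\lambda>0$.

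## V. The Unbounded Problem for MDPs

Without env-states, $V=BV$, and we recover the equations of maximum causal entropy control [7]. We need these equations when some states have been replaced by fixed payoffs, as $e$ was in Sec. II.

Let $F_0\subseteq F\subseteq Q_b$, and give each $s\in F$ an affine function $\ell_s$. We call these states *frozen*, and consider the system

$$w_s=\ell_s(\lambda)\quad(s\in F),\qquad w_s=(Bw)_s\quad(s\notin F).\tag{2}$$

A *selector* $\pi$ picks one bounded successor at every unfrozen bounded env-state. Replacing each such minimum by the selected term gives an operator $B^\pi$ and a system $(2^\pi)$. This system describes an MDP.

**Proposition 3 (Comparison).** Let $v,w\in\mathbb R^{Q_b}$ satisfy $w\le v$ on $F$ and $w\le Bw$ outside $F$. If $\max_s(w_s-v_s)>0$, the maximum is attained at some $s\notin F$ with $v_s<(Bv)_s$. The same holds with $B^\pi$ in place of $B$.

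To *cut* an open interval into $r$ *pieces* means to remove $r-1$ points from it.

**Proposition 4.** For every real $\lambda$, system (2) has a unique solution $W(\lambda)$. The real line can be cut into $2^{O(n^2)}$ pieces, on each of which:

(a) for one fixed selector $\pi$, $W$ is the unique solution of $(2^\pi)$;

(b) every $W_s$ is analytic and convex;

(c) for all $s,t$, either $W_s-W_t$ or $W_t-W_s$ is convex.

The constants hidden in our $O(\cdot)$ bounds are absolute and effective.

## VI. The Unbounded Problem for SGs

**Finitely Many Arcs.** Our central result is that a bounded number of MDPs describes the whole game.

**Theorem 1.** The interval $(0,\infty)$ can be cut into at most $N=2^{O(n^3)}$ pieces with the following property. On each piece, $V$ is the unique solution of one system $(2^\pi)$, whose frozen states are $F_0$ and some env-states. In particular, $V$ is analytic on each piece. By (1), the front of every bounded state is a union of at most $N$ analytic arcs and $N+1$ points.

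The proof freezes env-states one at a time. The next proposition finds a state to freeze, without requiring us to know the value of its corner.

**Proposition 5 (Splitting).** Let $V_s\le W_s$ be finitely many pairs of convex functions on an open interval $J$. Put $M=\max_s(W_s-V_s)$, and let $E$ be a set of $k$ indices. Assume:

1. Whenever $M(\lambda)>0$, the maximum is attained by some $s\in E$ for which $V_s$ is affine near $\lambda$.
2. For all $s,t\in E$, either $W_s-W_t$ or $W_t-W_s$ is convex.

Then $J$ can be cut into fewer than $2^{k+1}$ pieces such that, on each piece, either $V=W$ or some $V_s$ with $s\in E$ is affine.

**A Sufficient Class of Policies.** An improviser can keep track of the point $(p,h)$ that it still has to deliver. While this promise is maximal, its rationality changes only at a corner or an endpoint of a front. By Theorem 1, only finitely many rationalities can then occur.

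**Theorem 2.** Every realizable instance of unbounded ERCI has a finite-state improviser.

The improviser's probabilities are real numbers. Its memory may depend on the transition probabilities and the thresholds, and we do not bound it in terms of $n$.

*Remark.* Passing a promise on after an env-move is close in spirit to entropy matching [1], but the rationalities differ. As we read that rule, it keeps the initial rationality after the entropy-minimizing move, which is lane $a$ in Sec. II. Every positive rationality then gives $q>1/2$ in that lane and misses the corner, even if the loop is removed. We therefore do not use the completeness claim of [1].

**Deciding Realizability.** The procedure of [1] need not halt when the thresholds lie on the front. The following result covers such thresholds, and also games in which $\mathbb S_\iota$ is not closed.

**Theorem 3.** Given a game with rational transition probabilities, one can compute a first-order formula over $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ that defines $\mathbb S_\iota$. If Schanuel's conjecture holds, unbounded ERCI with rational inputs is decidable.

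The second sentence follows from the first by the theorem of Macintyre and Wilkie [13]: Schanuel's conjecture implies that the first-order theory of $\mathbb R_{\exp}$ is decidable.

**A Lower Bound.** Theorem 1 is optimal up to the polynomial in its exponent.

**Proposition 6.** For every $k$, there is a game with $O(k)$ states and rational probabilities whose front has at least $2^k$ corners. Its only cycles are terminal self-loops.

## VII. Discussion and Related Work

### A. Two Linear Objectives

The closest earlier theorem is that of Brenguier and Forejt [6]. They consider *stopping* games, in which every pair of policies reaches a terminal state almost surely. Ego must guarantee lower bounds on two expected total rewards. They prove that the front has finitely many vertices, and deduce that achievability is decidable. Proposition 5 gives a different proof, with a bound that we have not found in the literature.

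**Theorem 4.** In a stopping game with $n$ states and two expected total rewards, each Pareto front has at most $2^{O(n^2\log n)}$ vertices. For rational inputs, achievability is in EXPSPACE.

### B. Additional Related Work

The improvisation problems of [1]–[4] concern traces of bounded length. For MDPs, Savas et al. [8] maximize total entropy under temporal logic constraints, and determine when it is bounded. Entropy-regularized games [9] optimize one weighted sum. They correspond to $W$ rather than $V$, because the environment cannot attack the two requirements separately. The entropy objectives of [17], [18] are distributional and differ from causal entropy.

For several linear objectives, [5], [16] approximate the front. Definability has been used for single-objective stochastic games in [19], and Schanuel's conjecture for entropic risk in [20]. The use of promised payoffs as memory goes back at least to repeated games [21], and also appears in [5]. Proposition 6 uses the familiar iterated tent map, as in [22].

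## VIII. Conclusion

With perfect information and one soft constraint, ERCI for total causal entropy does not need a horizon. Its front has at most exponentially many analytic pieces, and finite-state controllers attain every realizable point. We leave open whether exact realizability is decidable without Schanuel's conjecture, and how much memory an improviser needs. Our results do not address entropy rates or several soft constraints.

## References

[1] M. Vazquez-Chanlatte, S. Junges, D. J. Fremont, S. A. Seshia. Entropy-guided control improvisation. RSS, 2021. arXiv:2103.05672.

[2] D. J. Fremont, A. Donzé, S. A. Seshia, D. Wessel. Control improvisation. FSTTCS, 2015.

[3] D. J. Fremont, S. A. Seshia. Reactive control improvisation. CAV, 2018.

[4] A. Gittis, E. Vin, D. J. Fremont. Randomized synthesis for diversity and cost constraints with control improvisation. CAV, 2022.

[5] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS, 2013.

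[6] R. Brenguier, V. Forejt. Decidability results for multi-objective stochastic games. ATVA, 2016. arXiv:1605.03811.

[7] B. D. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.

[8] Y. Savas, M. Ornik, M. Cubuktepe, M. O. Karabag, U. Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. *IEEE Trans. Automatic Control*, 2020.

[9] Y. Savas, M. Ahmadi, T. Tanaka, U. Topcu. Entropy-regularized stochastic games. arXiv:1907.11543, 2019.

[10] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA, 2004.

[11] A. G. Khovanskii. *Fewnomials*. AMS, 1991.

[12] A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.

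[13] A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, 1996.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[15] J. Canny. Some algebraic and geometric computations in PSPACE. STOC, 1988.

[16] P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, T. Winkler. Approximating values of generalized-reachability stochastic games. LICS, 2020.

[17] S. Akshay, R. Goyal, A. Neeraje, P. Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726, 2026.

[18] S. Krishna, D. Latha, D. Reji, A. Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470, 2026.

[19] J. Bolte, S. Gaubert, G. Vigeral. Definable zero-sum stochastic games. *Mathematics of Operations Research*, 2015.

[20] C. Baier, K. Chatterjee, T. Meggendorfer, J. Piribauer. Entropic risk for turn-based stochastic games. arXiv:2307.06611, 2023.

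[21] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[22] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

## IX. Proofs

We use the following published facts.

- **Parity games [10].** In a finite turn-based stochastic parity game, both players have deterministic memoryless policies that are optimal from every state. For rational probabilities, the values are rational and computable.
- **Khovanskii's bound [11], [12].** The common real zeros of finitely many real polynomials of degree at most $3$ in $x_1,\dots,x_d,e^{x_1},\dots,e^{x_d}$ form at most $2^{O(d^2)}$ connected components. The constant is absolute and explicit.
- **Normal cones [14, Cor. 23.8.1].** If finitely many convex sets have a common interior point, the normal cone of their intersection at any of its points is the sum of their normal cones there.

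### A. The Set Equations

*Proof of Proposition 1.* (a) Downward closure is immediate. For convexity we mix policies, as in [1]. Take admissible policies $\sigma^1,\sigma^2$ and weights $q_1+q_2=1$. After a path $\xi$, play a mixture of $\sigma^1(\xi)$ and $\sigma^2(\xi)$. Give $\sigma^i(\xi)$ a weight proportional to $q_i$ times the product of the probabilities that $\sigma^i$ assigns to ego's moves along $\xi$. Against any env-policy, the law of the path is the $(q_1,q_2)$-mixture of the two laws. By concavity of $H$, the entropy is at least the corresponding mixture of entropies.

A policy from $s$ consists of a first move and a continuation for each successor. The constraints are prefix-independent, and env can choose its continuations separately. So the policy is admissible exactly when all continuations that can occur are admissible. Its worst-case performance and entropy are computed from those of the continuations by the operations in $\Phi$. An infinite entropy can be replaced by a sufficiently large finite one. This gives $\mathbb S=\Phi(\mathbb S)$.

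(b) Let $v_s$ be the value of the objective $\varphi\cap\psi$. No admissible policy guarantees performance above $v_s$. Taking a product with a parity automaton for $\varphi\cap\psi$ gives a finite-state policy that guarantees probability $v_t$ after every path ending in $t$.

Follow this policy until a state of value zero is reached, and then switch to a memoryless policy that ensures $\psi$ almost surely. The switch does not lower the guarantee, since env could have enforced probability zero from that state anyway.

On a path that avoids states of value zero, the conditional probability of $\varphi\cap\psi$ stays bounded away from zero. By Lévy's zero-one law, almost every such path satisfies $\varphi\cap\psi$. The policy is thus admissible, and $p_s^*=v_s$. ∎

In particular, $p_s^*$ is the maximum, average or minimum of the successor values at ego-, chance and env-states respectively.

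### B. Traps and Comparison

A *trap* is a nonempty set of states that contains all successors of its ego- and chance states, and at least one successor of each of its env-states. Env can keep the path inside a trap. Hence a trap without ego-states is contained in $F_0$.

**Lemma 1.** Let $X\subseteq Q_b$ be a trap and $w\in\mathbb R^{Q_b}$. Suppose that $w_s=(Bw)_s$ at the ego- and chance states of $X$, and that every env-state $s\in X$ has a successor $t\in X$ with $w_t=w_s$. Then $X$ meets $F_0$.

*Proof.* Let $X'$ be the set of minimizers of $w$ on $X$. An ego-state of $X$ has at least two successors, so its value strictly exceeds each of theirs. Thus $X'$ has no ego-state. The hypotheses at chance and env-states make $X'$ a trap. ∎

*Proof of Proposition 3.* Let $M>0$ be the maximum, and let $X$ be the set where it is attained. Then $X$ is disjoint from $F$. Suppose $v_s\ge(Bv)_s$ throughout $X$. For $s\in X$,

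$$M=w_s-v_s\le(Bw)_s-(Bv)_s\le M.$$

So equality holds and $v_s=(Bv)_s$.

At ego- and chance states, $B$ is strictly increasing in every successor, so all successors lie in $X$. At an env-state, take a successor $t$ with $v_t=(Bv)_s$. Then $w_t-v_t\ge(Bw)_s-(Bv)_s=M$, so $t\in X$. Lemma 1, applied to $v$, shows that $X$ meets $F_0\subseteq F$, a contradiction. The proof for $B^\pi$ is identical. ∎

*Proof of Proposition 2.* Part (a) follows from $\mathbb S=\Phi(\mathbb S)$ and the identity

$$\max_a\Big(\sum_ta_tw_t+H(a)\Big)=\log\sum_te^{w_t},\tag{3}$$

whose unique maximizer is $a_t\propto e^{w_t}$.

(b) Here $s$ is an env-state. Write $C_t$ for the closure of $\mathbb S_t$. These convex sets share the interior point $(-1,-1)$, so $C_s$ is the intersection of the $C_t$ over the successors $t$. Both coordinates are bounded above on $C_s$, so $h+\lambda p$ attains its maximum on $C_s$ at some point $x$.

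The vector $(\lambda,1)$ is a sum of normals to the sets $C_t$ at $x$, and these normals have nonnegative entries. It is not itself normal to any $C_t$ at $x$: for bounded $t$ we have $V_t(\lambda)>V_s(\lambda)$, and for other $t$ the functional is unbounded. Hence the sum has terms strictly on both sides of the direction $(\lambda,1)$. That direction is therefore interior to the normal cone of $C_s$, and $x$ remains optimal for all nearby rationalities.

(c) Let $j_s\ge0$ be the right derivative of $V_s$ at $\lambda$ minus its left derivative. Suppose $\max_sj_s>0$, and let $X$ be the set of maximizers. It avoids $F_0$, where $V_s(\lambda)=\lambda p_s^*$.

At an ego- or chance state, $j_s$ is an average of the successors' $j_t$ with positive weights. So if $s\in X$, all its successors lie in $X$. At an env-state $s\in X$, part (b) gives a bounded successor $t$ with $V_t(\lambda)=V_s(\lambda)$. As $V_s\le V_t$ everywhere, $j_t\ge j_s$, so $t\in X$. This contradicts Lemma 1 for $w=V(\lambda)$. ∎

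### C. Frozen Systems

*Proof of Proposition 4.*

*Existence and uniqueness.* Fix $\lambda$. For large $K$, take the vectors $h^*-K$ and $h^*+K$, and replace their entries on $F$ by $\ell_s(\lambda)$. Outside $F$, the first satisfies $w\le Bw$ and the second satisfies $w\ge Bw$. Monotone iteration between them converges to a solution of (2). It is unique by Proposition 3.

Call $\pi$ *proper* if $(2^\pi)$ has a solution for some $\lambda$. Using this solution in place of $h^*$, the same argument gives a unique solution $W^\pi(\lambda)$ for every real $\lambda$.

*Analyticity and convexity.* Let $\pi$ be proper, and let $T$ be the Jacobian of $B^\pi$ at $W^\pi(\lambda)$, restricted to unfrozen states. It is substochastic, and its positive entries are the edges of the MDP between unfrozen states.

Every state has a path to $F$ in this MDP, since otherwise the states reachable from it would contradict Lemma 1. Hence $I-T$ has the nonnegative inverse $\sum_iT^i$. By the implicit function theorem and uniqueness, $W^\pi$ is analytic.

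Differentiating twice gives $(I-T)(W^\pi)''=r$ on the unfrozen states. At an ego-state, $r_s$ is the variance of $(W_t^\pi)'$ under the maximizer in (3). Elsewhere $r_s=0$. Thus $(W^\pi)''\ge0$.

*Counting.* Consider the analytic functions

$$W_s^\pi-W_t^\pi\qquad\text{and}\qquad(W_s^\pi-W_t^\pi)''.\tag{4}$$

Introduce variables $\lambda,w,w',w''$, at most $3n+1$ in total. Impose $(2^\pi)$ and its first two formal derivatives. At unfrozen ego-states these read

$$
e^{w_s}=\sum_te^{w_t},\qquad e^{w_s}w_s'=\sum_te^{w_t}w_t',\qquad
e^{w_s}\big(w_s''+(w_s')^2\big)=\sum_te^{w_t}\big(w_t''+(w_t')^2\big).
$$

The other equations are affine. For each $\lambda$ there is exactly one solution, by uniqueness and the invertibility of $I-T$.

Adding the equation $w_s=w_t$, or $w_s''=w_t''$, gives a set homeomorphic to the zero set of the corresponding function in (4). Unless that function vanishes identically, its zeros are isolated, and Khovanskii's bound limits them to $2^{O(n^2)}$.

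Cut the line at all these isolated zeros, for all $s,t$ and all of the at most $n^n$ proper selectors. This gives $2^{O(n^2)}$ pieces. On one piece, pick a point $\lambda_0$ and a selector $\pi$ that attains the minima for $W(\lambda_0)$. Then $\pi$ is proper. The functions (4) have constant sign on the piece. So $\pi$ attains the minima for $W^\pi$ throughout the piece, and $W=W^\pi$ there. Claims (a)–(c) follow. ∎

### D. Counting the Arcs

We use the following test. *A continuous function on an open interval is convex if, at every point, it is touched from below by a convex function defined near that point.*

To see this, suppose the function rises above one of its chords. Subtract the chord, and consider the leftmost maximizer between the chord's endpoints. A local supporting line there must be horizontal. The difference is then locally constant, which contradicts the choice of the leftmost maximizer.

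*Proof of Proposition 5.* Say that $s\in E$ *leads* at $\lambda$ if $W_s(\lambda)-V_s(\lambda)=M(\lambda)>0$ and $V_s$ is affine near $\lambda$.

Where $s$ leads, $M$ is touched from below by the locally convex function $W_s-V_s$. Where $M=0$, it is touched from below by zero. So $M$ is convex. Its zero set is an interval, possibly empty, on which $V=W$. The complement consists of at most two open intervals.

We claim that an open interval $I\subseteq\{M>0\}$ in which at most $r$ different indices lead can be cut into at most $2^r-1$ pieces, on each of which some $V_s$ with $s\in E$ is affine. For $r=0$, assumption 1 makes $I$ empty.

Otherwise, by assumption 2, we can choose among the indices that lead in $I$ an index $s$ such that $W_t-W_s$ is convex for every other such index $t$. Where $t$ leads, $M-W_s$ is touched from below by

$$(W_t-W_s)-V_t,$$

which is convex near that point. Hence $M-W_s$ is convex on all of $I$. It follows that

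$$g=(M-W_s)+V_s$$

is convex and nonnegative on $I$, so its zero set $I_0$ is an interval.

On $I_0$, the convex function $V_s$ equals the concave function $W_s-M$, and is therefore affine. The set $I\setminus I_0$ consists of at most two open intervals, and $s$ leads in neither. Induction gives at most $1+2(2^{r-1}-1)=2^r-1$ pieces, proving the claim.

In total there are at most $1+2(2^k-1)<2^{k+1}$ pieces. ∎

*Proof of Theorem 1.* We process pairs $(J,F)$ in which $J$ is an open interval, $F\supseteq F_0$, and $V_s$ is affine on $J$ for every $s\in F$. We start with $((0,\infty),F_0)$.

Given $(J,F)$, let $\ell_s$ be the affine function equal to $V_s$ on $J$, for each $s\in F$. Let $W$ solve (2), and let $E$ be the set of bounded env-states outside $F$.

Proposition 3 with $(w,v)=(V,W)$ gives $V\le W$ on $J$. With $(w,v)=(W,V)$, it shows that a positive maximum of $W-V$ is attained at an unfrozen state with $V_s<(BV)_s$. By Proposition 2, this state lies in $E$, and $V_s$ is locally affine there.

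Cut $J$ as in Proposition 4. On each piece, both assumptions of Proposition 5 hold, so we cut again as it prescribes. This produces $2^{O(n^2)}$ pieces in total, of two kinds.

- If $V=W$ on the piece, it has the required form by Proposition 4(a).
- Otherwise, some $V_s$ with $s\in E$ is affine on the piece. We process it again with $F\cup\{s\}$.

Each recursive call freezes another state, so there are at most $n+1$ levels. The final number of pieces is $(2^{O(n^2)})^{n+1}=2^{O(n^3)}$. ∎

An analytic function that is affine on a subinterval of a piece is affine on the whole piece. Each bounded state therefore has at most $N$ corners.

### E. Finite-State Improvisers

A *promise graph* is a finite directed graph whose nodes are labelled by pairs $(s,x)$, with $s\in Q$ and $x\in\mathbb R^2$. Some nodes are *exits* and have no outgoing edges. Every other node satisfies one of the following conditions.

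- At an env-state, it has one edge to a node $(t,x_t)$ for each successor $t$, and $x\preceq x_t$ for all $t$.
- At a chance state, it has one such edge for each successor, and $x\preceq\sum_tP(s,t)x_t$.
- At an ego-state, it carries a distribution $a$ and has one such edge for each $t$ with $a_t>0$. Moreover, $x\preceq\sum_ta_tx_t+(0,H(a))$.

Traps of nodes are defined as for states. The graph is *absorbing* if no trap consists only of non-exit nodes.

Put $m=6n^4(N+2)$. For a family $X$, let $\Gamma(X)_s$ consist of the points $x$ such that $(s,x)$ labels a node in an absorbing promise graph with at most $m$ nodes, all of whose exits $(t,y)$ satisfy $y\in X_t$. The operator $\Gamma$ is monotone. For nonempty sets, $\Gamma(X)$ contains both $X$ and $\Phi(X)$.

**Lemma 2.** $\Gamma(\mathbb S)\subseteq\mathbb S$. If all points of $X$ are guaranteed by admissible finite-state policies, so are all points of $\Gamma(X)$.

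*Proof.* Follow the graph, using the current node as memory. At an exit, switch to an admissible policy that guarantees its label.

The nodes from which env can avoid the exits surely would form a trap, so there are none. Consequently, from every node an exit is reached within $m$ steps with probability bounded away from zero, whatever env does. An exit is thus reached almost surely, and the policy is admissible.

Apply the local inequalities up to the earlier of the exit and time $i$, and let $i\to\infty$. Since the labels are bounded, the initial promise is at most the expected exit promise, with the expected entropy before the exit added to its second coordinate. The exit policies deliver their promises. ∎

Define

$$A_s=L_s\cup\{x:\ x+(0,\delta)\in\mathbb S_s\text{ for some }\delta>0\}\ \subseteq\ \mathbb S_s.$$

We treat in turn the points of $A_s$, the other non-maximal points of $\mathbb S_s$, and its maximal points.

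**Lemma 3.** $A\subseteq\bigcup_j\Gamma^j(L)$.

*Proof.* Fix an admissible policy from $s$ that guarantees $(p,h+\delta)$. For a path $\xi$ consistent with it, let $P(\xi)$ be the worst-case performance of its continuation. If $\xi$ has $i\le j$ steps, let $H_j(\xi)$ be the worst-case entropy collected from $\xi$ until time $j$. Backward induction shows that $(P(\xi),H_j(\xi))$ belongs to $\Phi^{j-i}(L)$ at the last state of $\xi$.

As $j$ grows, $H_j$ increases to a limit $H_\infty$. Since branching is finite, $H_\infty$ satisfies the same one-step recursion. If env always selects a successor minimizing $H_\infty$, the expected entropy up to any time is at most $H_\infty(s)$. Hence $H_\infty(s)\ge h+\delta$. For some $j$ we thus have $(p,h)\in\Phi^j(L)_s\subseteq\Gamma^j(L)_s$. ∎

**Lemma 4.** Every non-maximal point of $\mathbb S_s$ belongs to $\Gamma(A)_s$.

*Proof.* Mixing with a point of larger entropy shows that

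$$(p',h)\in\mathbb S_t,\quad p<p',\quad h<h_t^*\quad\Longrightarrow\quad(p,h)\in A_t.\tag{5}$$

Let $(p,h)\in\mathbb S_s\setminus A_s$ be non-maximal. Then $(p',h)\in\mathbb S_s$ for some $p'>p$, and (5) gives $h=h_s^*$.

Let $Y$ be the set of bounded states $t$ for which $\mathbb S_t$ contains a point of entropy $h_t^*$. For $t\in Y$, put $q_t=\sup\{q:(q,h_t^*)\in\mathbb S_t\}$. Set $\delta=q_s-p>0$, and create a node $(t,(q_t-\delta,h_t^*))$ for each $t\in Y$. Nodes with $t\in F_0$ are exits, and their promises lie in $L_t$. Connect the others as follows.

- Let $t$ be an ego- or chance state. By (3), every decomposition of a point of entropy $h_t^*$ uses the weights $a_u=e^{h_u^*-h_t^*}$ or $a_u=P(t,u)$ respectively, and successor points of entropy $h_u^*$. So all successors lie in $Y$, and $q_t\le\sum_ua_uq_u$. Use these weights.
- Let $t$ be an env-state. A successor $u$ with $h_u^*=h_t^*$ lies in $Y$ and has $q_u\ge q_t$, so we use its node. For a successor with $h_u^*>h_t^*$, add the exit $(u,(q_t-\delta,h_t^*))$. Its promise lies in $A_u$ by (5).

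The graph has at most $n+n^2$ nodes. It is absorbing by Lemma 1 with $w=h^*$. ∎

**Lemma 5.** Every maximal point $x$ of $\mathbb S_s$ belongs to $\Gamma(\Gamma(A))_s$.

*Proof.* Starting from $(s,x)$, build a graph whose nodes are pairs $(t,y)$ with $y\in\mathbb S_t$. Make $(t,y)$ an exit if $y\in L_t$ or if $y$ is not maximal in $\mathbb S_t$. By Lemma 4, all exit promises lie in $\Gamma(A)$.

For every other pair, fix one decomposition and add its successor pairs. The local inequalities then hold with equality. In particular, an env-node passes $y$ unchanged to every successor. Every non-exit promise has positive entropy.

*The graph has at most $m$ nodes.* Call a non-exit node $(t,(p,h))$ *special* if $p=p_t^*$, or $h=h_t^*$, or $(p,h)$ is a corner of $t$. Each of the first two conditions holds for at most one maximal point of $\mathbb S_t$. So there are at most $n(N+2)$ special nodes.

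Call the remaining non-exit nodes *ordinary*. An ordinary node has a bounded state, since maximal points at unbounded states have $p=p_t^*$. Its promise lies on a supporting line of $\mathbb S_t$ that is parallel to neither axis. Thus $h+\lambda p=V_t(\lambda)$ for some $\lambda>0$. This rationality is unique, because the promise is not a corner. Conversely, Proposition 2(c) gives $p=V_t'(\lambda)$, so $t$ and $\lambda$ determine the node.

An edge between ordinary nodes preserves the rationality. At an ego- or chance node, the equality $h+\lambda p=V_t(\lambda)$ forces each successor point to be optimal for $\lambda$. At an env-node, a line supporting the successor's set at $y$ also supports its subset $\mathbb S_t$ at $y$.

Every rationality therefore originates at the initial node or at a successor of a special node. So there are at most $1+n^2(N+2)$ rationalities, at most $3n^3(N+2)$ non-exit nodes, and at most $m$ nodes in all.

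*The graph is absorbing.* Suppose a trap consists of non-exit nodes. Retain its nodes of least entropy, and among these the nodes of least performance. They share one promise $(p,h)$, with $h>0$. The local equalities show that they again form a trap, and that $H(a)=0$ at each of its ego-nodes. Let $X$ be the set of their states. Then $p_t^*\ge p$ on $X$.

Consider an ego-state $t\in X$, whose distribution $a$ is concentrated on one successor $u\in X$. We claim:

$$\text{every decomposition at }t\text{ with performance at least }p\text{ uses the distribution }a.\tag{6}$$

Suppose one uses $a'\ne a$. Mix it with weight $\varepsilon$ into the fixed decomposition, which is possible because the successor sets are convex. The performance remains at least $p$. The entropy is at least

$$h-O(\varepsilon)+H\big((1-\varepsilon)a+\varepsilon a'\big).$$

The last term has order $\varepsilon\log(1/\varepsilon)$, so this exceeds $h$ for small $\varepsilon$. That contradicts maximality and proves (6).

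If $p<p_t^*$, there would be a decomposition with full support and performance at least $p$. So (6) gives $p_t^*=p$ at the ego-states of $X$.

Suppose now that $\max_Xp^*>p$. The maximizers include no ego-state. They form a trap, because $p^*$ is an average at chance states and does not decrease along env-moves. They therefore lie in $F_0$, contrary to $h>0$. Thus $p^*=p$ throughout $X$.

Finally, take any admissible policy that guarantees performance $p$ from a state of $X$, and let env stay in $X$. By induction along the path, the state stays in $X$ and the continuation guarantees $p$. This is immediate at env-states. It holds at chance states because no successor allows more than $p$. It holds at ego-states by (6), which also makes the move deterministic. The entropy is therefore zero, contradicting the achievability of $(p,h)$ with $h>0$. ∎

*Proof of Theorem 2.* Each promise graph has finitely many exits, so Lemmas 2–5 give

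$$\mathbb S=\Gamma(\Gamma(A))=\bigcup_j\Gamma^j(L).\tag{7}$$

By Proposition 1(b) and Lemma 2, every point in the union is guaranteed by an admissible finite-state policy. The specification automata add only finite memory. ∎

### F. Defining the Realizable Set

*Proof of Theorem 3.* The number $m$ is computable, and there are finitely many shapes of absorbing promise graphs with at most $m$ nodes. Their local inequalities are expressible in $\mathbb R_{\exp}$. So from formulas for a family $X$ we can compute formulas for $\Gamma(X)$. We can also compute formulas for $L$, by Proposition 1(b).

By convexity, $A_s$ is the union of $L_s$, the interior of $\mathbb S_s$, and a downward-closed subset of the line $p=p_s^*$. For unbounded $s$, the interior is $\{p<p_s^*\}$. For bounded $s$, it is the interior of

$$\{(p,h):h+\lambda p\le V_s(\lambda)\text{ for all }\lambda>0\}.$$

By continuity, it suffices here to let $\lambda$ range over the pieces of Theorem 1. On each of the at most $N$ pieces, $V$ is specified by a frozen set, a selector, and at most $2n$ real coefficients.

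Thus $A$ is specified by a computably bounded number of real parameters and finite choices. Encode all of them in a real vector $z$. We can compute formulas defining a family $A^z$ such that $A^z=A$ for at least one $z$. We do not need to know which $z$ this is.

Put $X^z=\Gamma(\Gamma(A^z))$. We claim that $x\in\mathbb S_\iota$ if and only if

$$\forall z\ \Big[\big(L\subseteq X^z\ \wedge\ \Gamma(X^z)\subseteq X^z\big)\ \Longrightarrow\ x\in X^z_\iota\Big].$$

Indeed, by (7), every family satisfying the premise contains $\mathbb S$. For the correct $z$ we have $X^z=\mathbb S$, which satisfies the premise by Lemma 2. The displayed formula is the one required. ∎

### G. Exponentially Many Corners

*Proof of Proposition 6.* The hard constraint is trivial, and the soft constraint is to reach a terminal state $\top$. Let $\bot$ be a failing terminal state. Let $u$ be an ego-state choosing between $\top$ and $\bot$, and let $z$ be an ego-state choosing between two failing terminal states. Then $V_u=\log(1+e^\lambda)$ and $V_z=c$, where $c=\log2$.

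Fix a small rational $\varepsilon>0$, and put $U=(1-\varepsilon)V_u$ and $r_j=8^{-j}/2$. Writing chance states as mixtures of their successors, define

$$
\begin{aligned}
\kappa_r&=(1-\varepsilon)u+\varepsilon r\,z+\varepsilon(1-r)\bot,\\
\alpha_0&=(1-\varepsilon)u+\varepsilon\top,&\beta_0&=\kappa_{1/2},\\
\alpha_{j+1}&=\tfrac14\alpha_j+\tfrac14\beta_j+\tfrac12\kappa_0,&\beta_{j+1}&=\tfrac12e_j+\tfrac12\kappa_{r_j/4}.
\end{aligned}
$$

Here $e_j$ is an env-state with successors $\alpha_j,\beta_j$. The initial state is $e_k$, and there are $O(k)$ states.

On $[0,c]$, define $a_0(\lambda)=\lambda$, $b_0=c/2$, and

$$a_{j+1}=\tfrac14(a_j+b_j),\qquad b_{j+1}=\tfrac12\min(a_j,b_j)+cr_{j+1}.$$

The differences $d_j=a_j-b_j$ satisfy $d_{j+1}=|d_j|/4-cr_{j+1}$. So $d_j$ runs linearly between $-cr_j$ and $cr_j$ exactly $2^j$ times, and has $2^j$ simple zeros in $(0,c)$. At a zero of an earlier $d_i$, we have $|d_j|=cr_j\ne0$.

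The achievable sets of all the states $\kappa_r,\alpha_j,\beta_j,e_j$ contain $(1-\varepsilon)\mathbb S_u$. Together with Proposition 2(a), this gives $U\le V\le U+\varepsilon$ on $[0,c]$ at these states. Since $V_u$ is strictly convex, the subintervals of $[0,c]$ on which $V_{e_j}$ is affine have lengths tending to zero with $\varepsilon$.

We claim that on any compact $K\subset(0,c)$ avoiding the zeros of $d_0,\dots,d_{j-1}$, for sufficiently small $\varepsilon$,

$$V_{\alpha_j}=U+\varepsilon a_j,\qquad V_{\beta_j}=U+\varepsilon b_j.$$

This is clear for $j=0$. For the inductive step, let $K$ also avoid the zeros of $d_j$, and apply the claim on a small compact neighborhood of $K$. There, $f=\min(V_{\alpha_j},V_{\beta_j})$ is locally $U$ plus an affine function.

Suppose $V_{e_j}<f$ at a point of $K$, and take the maximal open interval around that point on which this holds. By Proposition 2(b), $V_{e_j}$ is affine on the interval. So the interval is short, and $f$ is convex on it. At its endpoints $V_{e_j}=f$. Thus a chord of the convex function $f$ lies strictly below $f$, which is impossible. Hence $V_{e_j}=f$ on $K$, and the claim follows for $j+1$.

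For small $\varepsilon$, the functions $V_{\alpha_k}$ and $V_{\beta_k}$ therefore cross with different slopes at each zero of $d_k$. A convex function below both cannot touch them at such a crossing. By Proposition 2(b), each zero gives a corner of $e_k$. These $2^k$ corners are distinct, because the affine intervals are short. ∎

### H. Two Expected Rewards

*Proof of Theorem 4.* Let the reward at $s$ be $\varrho(s)\in\mathbb R^2$, with reward zero at terminal states. The achievable sets are convex, downward closed and bounded above. They satisfy the equations of Proposition 1(a), with $\varrho(s)$ added and the entropy term omitted [5], [6].

Define $V$ as before, and let $F_0$ be the set of terminal states. Let $(Bw)_s$ be $\lambda\varrho_1(s)+\varrho_2(s)$ plus the maximum, average or minimum of the successor values, at ego-, chance and env-states respectively. Proposition 2(a) and (b) hold with the same proofs.

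Proposition 3 also holds. In its proof, an ego-state of $X$ now has at least one successor in $X$, namely one that maximizes $w$. The two players could then keep the path in $X$ forever, which is impossible in a stopping game.

The solution $W$ of (2) is the value of an ordinary stopping game. It is continuous in $\lambda$. At each $\lambda$ it equals one of at most $n^n$ affine vector functions, one for each pair of deterministic memoryless policies. Two distinct such functions agree at no more than one point, so $W$ has at most $n^{2n}$ affine pieces.

On each piece, Proposition 5 applies. The recursion in the proof of Theorem 1 now shows that $V$ has at most

$$N'=(n^{2n}2^{n+1})^{n+1}=2^{O(n^2\log n)}$$

affine pieces. So the closure of each achievable set is the downward closure of the convex hull of at most $N'$ points.

To decide achievability, existentially quantify $N'$ points for each state, all equal to zero at terminal states. Require each point at a nonterminal state to be dominated by a one-step combination of points in the successors' convex hulls. Require the threshold to be dominated by a point in the initial state's convex hull.

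If the threshold is achievable, the true vertices satisfy these conditions. Conversely, the conditions extend by convexity to all points of the hulls. Ego can then follow bounded promises, and since the game stops, it delivers them as in Lemma 2.

The conditions form an existential sentence over the ordered field of reals, of exponential size. The existential theory of that field is in PSPACE [15], so achievability is in EXPSPACE. ∎
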